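# FAILURE OF WEAK CONVERGENCE OF AN ITERATIVE SEQUENCE FOR ACCRETIVE VARIATIONAL INEQUALITIES IN 2-UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Aoyama, Iiduka, and Takahashi proved that a projected iteration for an inverse strongly accretive operator converges weakly in every uniformly convex and 2-uniformly smooth Banach space. We show that uniform convexity cannot be dropped. Their theorem fails, for all admissible parameters, on a slab in a locally uniformly convex and 2-uniformly smooth space that is arbitrarily close to a Hilbert space. We also prove a converse: a 2-uniformly smooth space $X$ is uniformly convex if and only if their conclusion holds in every quotient of every space finitely representable in $\ell_2(X)$. In the spaces we construct, Browder's demiclosedness principle, Reich's weak convergence theorem, and the nonlinear mean ergodic theorem fail as well.

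## 1. Introduction

Let $E$ be a real smooth Banach space with duality mapping $J$, let $C\subset E$ be nonempty, closed, and convex, and let $A:C\to E$. We write $S(C,A)$ for the set of $u\in C$ satisfying the variational inequality

$$\langle Au,J(v-u)\rangle\ge0\quad\text{for all }v\in C. \tag{1.1}$$

For $\alpha>0$, the operator $A$ is *$\alpha$-inverse strongly accretive* if

$$\langle Az-Az',J(z-z')\rangle\ge\alpha\|Az-Az'\|^2\quad\text{for all }z,z'\in C. \tag{1.2}$$

Our starting point is the following theorem, in which $K(E)$ is the 2-uniform smoothness constant of $E$.

**Theorem 1.1** (Aoyama, Iiduka, and Takahashi [1]). *Let $E$ be uniformly convex and 2-uniformly smooth, let $Q_C$ be a sunny nonexpansive retraction of $E$ onto $C$, and let $A:C\to E$ be $\alpha$-inverse strongly accretive with $S(C,A)\ne\emptyset$. Let $z_1\in C$ and*

$$z_{n+1}=\alpha_nz_n+(1-\alpha_n)Q_C(z_n-\lambda_nAz_n), \tag{1.3}$$

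*where $0<a\le\lambda_n\le\alpha/K(E)^2$ and $0<b\le\alpha_n\le c<1$. Then $\{z_n\}$ converges weakly to a point of $S(C,A)$.*

It belongs to a theory whose basic results are the next two theorems.

**Theorem 1.2** (Browder [4]). *Let $E$ be uniformly convex and let $T:C\to C$ be nonexpansive. If $z_n\rightharpoonup z$ and $z_n-Tz_n\to0$, then $Tz=z$.*

**Theorem 1.3** (Reich [15], Bruck [5]). *Let $E$ be uniformly convex with a Fréchet differentiable norm, let $T:C\to C$ be nonexpansive with a fixed point, and let $z_1\in C$. If $r_n\in[0,1]$ and $\sum r_n(1-r_n)=\infty$, then the Mann sequence*

$$z_{n+1}=(1-r_n)z_n+r_nTz_n \tag{1.4}$$

*converges weakly to a fixed point of $T$. The Cesàro means of $\{T^nz_1\}$ also converge weakly to a fixed point of $T$.*

Later extensions, such as [9, 12], weaken the smoothness assumptions but keep uniform convexity. Another line of work uses Opial's condition [14]. Yet uniform convexity is unnecessary in neighboring results. Uniform smoothness alone gives the strong convergence of resolvents [16], and the fixed point property has recently been announced for all reflexive spaces [13]. This leads to the following problem.

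**Problem 1.4.** Say that a 2-uniformly smooth space has *property* (W) if the conclusion of Theorem 1.1 holds in it for all $C$, $Q_C$, $A$, $z_1$, and parameters as in that theorem. Does every 2-uniformly smooth space have (W)? Do Theorems 1.2 and 1.3 hold in uniformly smooth spaces?

We answer both questions negatively, even for locally uniformly convex spaces that are almost isometric to $\ell_2$ (Theorems 3.1, 4.1, and 4.3, and Corollary 3.2). We know of no earlier counterexample in a uniformly smooth space.

The construction can start from any 2-uniformly smooth space that is not uniformly convex, so it gives a converse of Theorem 1.1 (Theorem 3.3). In particular, consider a class of 2-uniformly smooth spaces closed under $X\mapsto\ell_2(X)$, finite representability, and quotients. All its members have (W) if and only if all its members are uniformly convex. Corollary 4.5 is a similar converse of Reich's theorem. Our set $C$ is a slab, and we do not decide the special case $C=E$ of Theorem 1.1.

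We use two earlier ideas. Moving an orbit slowly along an orthonormal sequence comes from the Hilbert space counterexamples to *strong* convergence of Genel and Lindenstrauss [10], Baillon [2], and Hundal [11]; see [3] for a recent one. Mapping nonexpansively onto a graph over a flat part of the sphere comes from DeMarr's example of a nonconvex fixed point set [8]. The main work here is to reconcile motion in a flat direction with (1.2) and with local uniform convexity.

## 2. Preliminaries

All spaces are real. A Banach space $E$ is *2-uniformly smooth* if, for some $K\ge1$,

$$\tfrac12\big(\|z+w\|^2+\|z-w\|^2\big)\le\|z\|^2+K^2\|w\|^2\quad(z,w\in E). \tag{2.1}$$

The least such $K$ is $K(E)$. In such a space, $J$ is the derivative of $\frac12\|\cdot\|^2$. A space is *locally uniformly convex* if $\|z_i\|=\|z\|=1$ and $\|z_i+z\|\to2$ imply $z_i\to z$. A retraction $Q$ is *sunny* if $Q(Qz+s(z-Qz))=Qz$ for all $z$ and all $s\ge0$.

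**Lemma 2.1** ([1, Lemmas 2.2 and 2.8]). *If $E$ is 2-uniformly smooth, then*

$$\|z+w\|^2\le\|z\|^2+2\langle w,Jz\rangle+2K(E)^2\|w\|^2. \tag{2.2}$$

*If $A:C\to E$ is $\alpha$-inverse strongly accretive and $0\le\lambda\le\alpha/K(E)^2$, then $I-\lambda A$ is nonexpansive.*

A space $Z$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Z$ embeds in $X$ with distortion arbitrarily close to $1$. Let $\mathcal Q(X)$ be the class of quotients of Banach spaces finitely representable in $\ell_2(X)$. We use the following standard facts.

- Inequality (2.1) passes, with the same constant, from $X$ to $\ell_2(X)$, to $L^2(X)$, to quotients of $X$, and to spaces finitely representable in $X$.
- Uniform convexity and uniform smoothness are preserved by the same operations; see [7] for $\ell_2(X)$.
- If $Y$ is finitely representable in $X$, then $L^2(Y)$ and $\ell_2(L^2(Y))$ are finitely representable in $\ell_2(X)$. This follows by approximation with simple functions.

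A space fails to be strictly convex exactly when it contains vectors $u$ and $v\ne0$ with $\|u\|=\|u\pm v\|=1$. Then $\|v\|\le1$, and convexity of $s\mapsto\|u+sv\|$ gives

$$\|au+bv\|\ge|a|,\qquad\text{with equality if }|b|\le|a|. \tag{2.3}$$

**Lemma 2.2.** (i) *If $X$ is not uniformly convex, then some two-dimensional space that is not strictly convex is finitely representable in $X$.*

(ii) *For each $c>0$, there is a two-dimensional space $Y$ that is not strictly convex, is $(1+c)$-isomorphic to the Euclidean plane, and satisfies $K(Y)\le(1+c)^2$.*

*Proof.* (i) Choose $u_n,v_n\in X$ with $\|u_n\pm v_n\|=1$, $\|u_n\|\to1$, and $\inf\|v_n\|>0$. Along a subsequence, $\|au_n+bv_n\|$ converges locally uniformly to a seminorm on $\mathbb R^2$. This seminorm equals $1$ at $(1,0)$ and $(1,\pm1)$, so it dominates $|a|$. It is positive at $(0,1)$. Hence it is a norm with the required properties.

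(ii) Let the unit ball of $Y$ be the sum of the Euclidean disc and the segment $\Sigma=\{0\}\times[-c,c]$. With $|\cdot|$ the Euclidean norm, we have $\|z\|\le|z|\le(1+c)\|z\|$.

Let $b(z)$ be $z$ minus its Euclidean nearest point in $\|z\|\Sigma$. The map $b$ is $(1+c)$-Lipschitz for $|\cdot|$. If $\|z\|=1$, then $b=b(z)$ is the outer unit normal at $z$, and $\langle z,b\rangle=1+c|b_2|$. By homogeneity,

$$Jz=\Psi(b(z)),\qquad \Psi(b)=\frac{b}{1+c|b_2|/|b|},\qquad\Psi(0)=0.$$

The gradient of $|b_2|/|b|$ has length at most $1/|b|$, so $\Psi$ is $(1+c)$-Lipschitz. Thus $J$ is $(1+c)^2$-Lipschitz for $|\cdot|$. The left side of (2.1) is therefore at most $\|z\|^2+(1+c)^2|w|^2\le\|z\|^2+(1+c)^4\|w\|^2$. □

From now on, $H=\ell_2$, with unit vectors $e_k$ and coordinates $x(k)$. We use $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Hilbert norms and inner products of $H$ and $H\times\mathbb R$. Functionals on these spaces are identified with vectors. We write $a_+=\max\{a,0\}$.

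The next lemma turns one segment on a sphere into an infinite-dimensional cylinder.

**Lemma 2.3.** *Let $Y$ be two-dimensional, 2-uniformly smooth, and not strictly convex, and put $K=K(Y)$. There are $\beta\in(0,1]$ and a norm $N$ on $H\times\mathbb R$ such that $E_0=(H\times\mathbb R,N)$ is a quotient of a subspace of $L^2(Y)$, the value $N(x,t)$ depends only on $|x|$ and $|t|$, and*

$$\max\{|x|,\beta|t|\}\le N(x,t)\le|x|+\beta|t|,\qquad N(x,t)=|x|\ \text{ if }|t|\le|x|. \tag{2.4}$$

*The duality mapping of $E_0$ has the form $J_0(x,t)=(\lambda x,\tau)$, where $\lambda=\lambda(x,t)\ge0$ and $\tau=\tau(x,t)$ satisfies*

$$\tau t\ge0,\qquad \tau=0\ \text{ if }|t|\le|x|,\qquad \beta^2t^2\le|x|^2+2\tau t, \tag{2.5}$$

$$|\tau(x,t)-\tau(x,t')|\le2K^2|t-t'|. \tag{2.6}$$

*Proof.* Take $u,v$ as in (2.3). Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussian variables on $[0,1]$, and put $\gamma_x=\sum_kx(k)\gamma_k$. Define

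$$N(x,t)=\inf\Big\{\|\gamma_xu+gv\|_{L^2(Y)}:\ g\in L^2,\ \textstyle\int g=\sqrt{2/\pi}\,t\Big\}.$$

This is a quotient norm of the closed subspace $\{\gamma_xu+gv:x\in H,\ g\in L^2\}$. In particular, $K(E_0)\le K$.

Put $\beta=\sqrt{2/\pi}\,\|v\|$. The lower bounds in (2.4) follow from (2.3) and Jensen's inequality. A constant $g$ gives the upper bound. If $x\ne0$ and $|t|\le|x|$, then $g=(t/|x|)|\gamma_x|$ is admissible, and (2.3) gives $N(x,t)=|x|$.

Conditional expectation with respect to $\gamma_x$ is a contraction of $L^2(Y)$, so we may restrict $g$ to functions of $\gamma_x$. Hence $N(x,t)$ depends on $x$ only through $|x|$. Since $N(-x,-t)=N(x,t)$, it is also even in $t$.

By uniqueness of norming functionals, the first component of $J_0(x,t)$ is fixed by every orthogonal map of $H$ that fixes $x$. It is thus a multiple $\lambda x$. We can take $\lambda\ge0$ because $N(\cdot,t)$ is even and convex.

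The function $\tau(x,\cdot)$ is the derivative of the convex function $\frac12N(x,\cdot)^2$. It therefore vanishes for $|t|\le|x|$, and $2\tau t\ge N(x,t)^2-|x|^2$. This proves (2.5). Finally, adding two instances of (2.2) gives $0\le\langle z-z',J_0z-J_0z'\rangle\le2K^2N(z-z')^2$, which implies (2.6). □

We now define the operator. Fix $\eta\in(0,1/100]$ and put

$$C=H\times[-1,1].$$

For $k\ge1$, let $m_k=2^{k+5}$, $\delta_k=\pi/(2m_k)$, and $\sigma_k=(-1)^k$. For $0\le j\le m_k$, let

$$\xi_{k,j}=\cos(j\delta_k)e_k+\sin(j\delta_k)e_{k+1},\qquad \nu_{k,j}=\sin(j\delta_k)e_k-\cos(j\delta_k)e_{k+1}.$$

Let $P_k$ be the metric projection of $H$ onto the ball with center $-15e_k$ and radius $25$. Define

$$V_k=I-P_k,\qquad h_k(x,t)=-\sigma_k\Big(1-\sigma_kt-\tfrac12\big(19-x(k)\big)_+\Big)_+ .$$

Note that $V_kx=0$ if $x(k)=0$ and $|x|\le20$. On $C$, we have $h_k(x,t)=0$ if $x(k)\le15$.

Choose a decreasing sequence $q_k\in(0,1/100]$ with

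$$220\sum_k(m_k+1)\sqrt{q_k}\le\eta. \tag{2.7}$$

Starting with $w_0=1$, define

$$\kappa_k=\min\{w_{k-1}/4,\ 2^{-k}q_k^{m_k+1}\},\qquad \omega_{k,j}=\kappa_kq_k^{\,j},\qquad w_k=\kappa_kq_k^{m_k+1}.$$

Then

$$2^k\kappa_k^2\le w_k\le\kappa_k\quad(k\ge1),\qquad \sum_{l>k}\Big(\sum_{j=0}^{m_l}\omega_{l,j}+2w_l\Big)\le\sum_{l>k}2\kappa_l\le w_k\quad(k\ge0). \tag{2.8}$$

Define $B:H\to H$, $h:C\to\mathbb R$, and $A:C\to H\times\mathbb R$ by

$$\begin{gathered}Bx=\sum_{k\ge1}\Big(\sum_{j=1}^{m_k}\omega_{k,j}\langle x,\nu_{k,j}\rangle_+\nu_{k,j}+w_kV_kx+w_kx(k)e_k\Big),\\ h=\sum_{k\ge1}\kappa_kh_k,\qquad A(x,t)=(Bx,h(x,t)).\end{gathered} \tag{2.9}$$

The terms with $\nu_{k,j}$ will turn $x$ from the direction $e_k$ to the direction $e_{k+1}$, and $h_k$ will move $t$ to $\sigma_k$. The remaining terms are too weak to disturb this motion, but strong enough to give (1.2).

We have $A(0,t)=0$ for $|t|\le1$. The number $t-h_k(x,t)$ lies between $t$ and $\sigma_k$, and $\sum\kappa_k\le1$. Hence

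$$(I-rA)(C)\subset C\qquad(0\le r\le1). \tag{2.10}$$

**Lemma 2.4.** *Let $z'=(x',t')$ and $z''=(x'',t'')$ belong to $C$. With $\tau$ and $\beta$ from Lemma 2.3, put*

$$(x,t)=z''-z',\qquad d=\langle Bx''-Bx',x\rangle,\qquad d'=\tau(x,t)\big(h(z'')-h(z')\big).$$

*Then $d'\ge0$, and*

$$|Bx''-Bx'|^2\le d,\qquad \sum_{k\ge1}w_kx(k)^2\le d, \tag{2.11}$$

$$|Az''-Az'|^2\le16\beta^{-2}(d+d'). \tag{2.12}$$

*Proof.* The operator $B$ is a positive combination, of total weight at most $1$, of operators $R=I-P$ with $P$ a metric projection. Each of them satisfies $|Rx''-Rx'|^2\le\langle Rx''-Rx',x\rangle$. This gives (2.11). It also gives $\sum_kw_kd_k\le d$, where $d_k=\langle V_kx''-V_kx',x\rangle$.

Fix $k$ and write $\Delta_k=h_k(z'')-h_k(z')$ and $\tau=\tau(x,t)$. The expression inside the outer positive part in $h_k$ is concave. Thus the set of $s\in[0,1]$ with $h_k(z'+s(z''-z'))\ne0$ is an interval. Let $\theta$ be its length. Integrating the derivative of $h_k$ over this interval gives

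$$|\Delta_k-\theta t|\le\theta|x|/2.$$

If $\tau\ne0$, then $|t|>|x|$ and $\tau$ has the sign of $t$. In every case, therefore,

$$\tau\Delta_k\ge\theta\tau t/2\ge0.$$

On the same interval, the $k$th coordinate of $x'+sx$ exceeds $15$. These points are at distance at least $30$ from $-15e_k$, and $P_k$ is $\frac56$-Lipschitz on the set of such points. Since $s\mapsto\langle V_k(x'+sx),x\rangle$ is nondecreasing on $[0,1]$, we obtain $d_k\ge\theta|x|^2/6$. By (2.5),

$$\Delta_k^2\le\theta\big(2t^2+\tfrac12|x|^2\big)\le\theta\beta^{-2}\big(\tfrac52|x|^2+4\tau t\big)\le15\beta^{-2}(d_k+\tau\Delta_k).$$

Now $d'=\sum\kappa_k\tau\Delta_k\ge0$. The Cauchy–Schwarz inequality and (2.8) yield

$$\Big(\sum_k\kappa_k\Delta_k\Big)^2\le\sum_k2^k\kappa_k^2\Delta_k^2\le\sum_kw_k\Delta_k^2\le15\beta^{-2}(d+d').$$

Adding the first inequality of (2.11) proves (2.12). □

The last lemma of this section gives one curve that is an approximate orbit for every choice of step sizes.

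**Lemma 2.5.** *There are a map $y=(\hat y,\check y):[0,\infty)\to C$ with $y(0)=(20e_1,1)$ and a partition of $[0,\infty)$ into intervals $I_{k,j}$ ($k\ge1$, $0\le j\le m_k$), consecutive in lexicographic order, with the following properties.*

(i) *The first interval has length at least $100$, and each later one is at least $100$ times as long as its predecessor.*

(ii) *We have $19\le|\hat y|\le20$ everywhere. On $I_{k,0}$, $\hat y$ is a constant multiple of $e_k$. On $I_{k,1}$, $\check y=\sigma_k$.*

(iii) *If $r_n\in[0,1]$, $s_n=\sum_{i<n}r_i$, and $s_n^*\in[s_n,s_{n+1}]$, then*

$$\sum_n\big|y(s_{n+1})-y(s_n)+r_nAy(s_n^*)\big|\le\eta. \tag{2.13}$$

*Proof.* Put $\rho_{1,0}=20$, $\rho_{k,j}=\rho_{k,0}\cos^j\delta_k$, and $\rho_{k+1,0}=\rho_{k,m_k}$. These numbers lie in $[19,20]$ because $\sum_km_k\delta_k^2/2=\pi^2/256<1/20$. Define

$$p_{k,-1}=(\rho_{k,0}e_k,-\sigma_k),\qquad p_{k,j}=(\rho_{k,j}\xi_{k,j},\sigma_k)\quad(0\le j\le m_k).$$

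Since $p_{k+1,-1}=p_{k,m_k}$, the segments $\Sigma_{k,j}=[p_{k,j-1},p_{k,j}]$ form a polygonal path. Each has length at most $20$. For $j\ge1$, we have $\xi_{k,j-1}=\cos\delta_k\,\xi_{k,j}+\sin\delta_k\,\nu_{k,j}$. So the first components along $\Sigma_{k,j}$ have the form $\rho_{k,j}\xi_{k,j}+a\nu_{k,j}$ with $a\ge0$, and their norms lie in $[19,20]$.

Write $G_{k,0}=(0,h_k)$ and $G_{k,j}(x,t)=(\langle x,\nu_{k,j}\rangle_+\nu_{k,j},0)$ for $j\ge1$. Then $G_{k,j}$ has weight $\omega_{k,j}$ in $A$, and

$$G_{k,j}z=z-p_{k,j}\qquad(z\in\Sigma_{k,j}).$$

Moreover, $G_{k,j}$ vanishes on every later segment. For segments with the same $k$, this follows from $t=\sigma_k$ and from $\langle\xi_{k,i},\nu_{k,j}\rangle\le0$ for $i\ge j$. For segments with a larger first index, it follows from $x(k)=0$ and $x(k+1)\ge0$. On the latter segments, $V_kx$ and $x(k)e_k$ vanish too.

By (2.8), the terms of $A$ other than $G_{k,j}$ that can be nonzero on $\Sigma_{k,j}$ have total weight at most $\sum_{i>j}\omega_{k,i}+3w_k\le4q_k\omega_{k,j}$. Each of the corresponding operators has norm at most $20$ there. Thus

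$$|Az-\omega_{k,j}(z-p_{k,j})|\le80q_k\omega_{k,j}\qquad(z\in\Sigma_{k,j}). \tag{2.14}$$

Give $I_{k,j}$ the length $L_{k,j}=1/(\sqrt{q_k}\,\omega_{k,j})$. Property (i) follows from the choice of the weights. On $I_{k,j}=[a,a+L_{k,j})$, set

$$y(s)=p_{k,j}+e^{-\omega_{k,j}(s-a)}(p_{k,j-1}-p_{k,j}),\qquad g(s)=\omega_{k,j}(y(s)-p_{k,j}).$$

Then (ii) holds, and $y'=-g$ inside each interval.

Since $r_n\le1$, the sum in (2.13) is at most the sum of three quantities: the total size of the jumps of $y$, the total variation of $g$, and $\sum_nr_n|Ay(s_n^*)-g(s_n^*)|$. The interval $I_{k,j}$ contributes to them at most

$$20e^{-1/\sqrt{q_k}}\le20\sqrt{q_k},\qquad 40\omega_{k,j}\le40\sqrt{q_k},\qquad (L_{k,j}+2)\,80q_k\omega_{k,j}\le160\sqrt{q_k},$$

respectively, where the last bound uses (2.14). Now (2.7) gives (iii). □

## 3. Nonconvergence theorem

We now perturb the norm $N$ so that it becomes locally uniformly convex while $A$ satisfies (1.2).

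**Theorem 3.1.** *Let $Y$ be a two-dimensional, 2-uniformly smooth space that is not strictly convex. Then there is a locally uniformly convex space $E$, isomorphic to $\ell_2$ and with $K(E)\le K(Y)$, which is a quotient of a subspace of $\ell_2(L^2(Y))$ and has the following property.*

*There are a closed convex set $C\subset E$ with nonempty interior, a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$, an $\alpha$-inverse strongly accretive operator $A:C\to E$ with $A0=0$, and a point $z_1\in C$ such that the sequence (1.3) does not converge weakly whenever*

$$0<\lambda_n\le\alpha/K(E)^2,\qquad 0\le\alpha_n\le1,\qquad \sum_n(1-\alpha_n)\lambda_n=\infty.$$

*With $r_n=(1-\alpha_n)\lambda_n$, the means $\sum_{i\le n}r_iz_i\big/\sum_{i\le n}r_i$ do not converge weakly either. In particular, $E$ does not have* (W).

*Proof.* Take $K$, $N$, and $\beta$ from Lemma 2.3. Construct $C$ and $A$ as in Section 2 with $\eta=\beta/100$, and put $\varepsilon=\beta/(128K^2)$. Let $E$ be $H\times\mathbb R$ with the norm

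$$\|(x,t)\|^2=|x|^2+N(x,t)^2+\varepsilon\sum_{k,m\ge1}\frac{w_k}{2^{m+1}}\sum_{\pm}N\big(x,\,t\pm mx(k)\big)^2. \tag{3.1}$$

By (2.4), $N(x,t\pm mx(k))^2\le((m+1)^2+1)|(x,t)|^2$. Since $\sum_{k\ge1}w_k\le1$, the right side of (3.1) is at most $(3+12\varepsilon)|(x,t)|^2$. Hence

$$\max\{|x|,\beta|t|\}\le\|(x,t)\|\le2|(x,t)|. \tag{3.2}$$

As $|x|=N(x,0)$, formula (3.1) embeds $E$ isometrically in $\ell_2(E_0)$. So $E$ is a quotient of a subspace of $\ell_2(L^2(Y))$, and $K(E)\le K$.

The norm (3.1) is even in $t$, and hence nondecreasing in $|t|$. Truncating $t$ to $[-1,1]$ therefore defines a nonexpansive retraction $Q_C$ onto $C$. It is clearly sunny.

We first show that $E$ is locally uniformly convex. Let $z=(x,t)$ and $z_i=(x_i,t_i)$ be unit vectors with $\|z+z_i\|\to2$. Then

$$2\|z\|^2+2\|z_i\|^2-\|z+z_i\|^2\to0.$$

By (3.1), this expression is a sum of nonnegative terms, the first of which is $|x-x_i|^2$. Thus $x_i\to x$.

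Suppose that the bounded sequence $\{t_i\}$ has a cluster point $t'\ne t$. Each of the nonnegative terms vanishes for the pair $(x,t)$, $(x,t')$. For all $k$ and $m$, the convex function $N(x,\cdot)$ then takes the same value at $t+mx(k)$, at $t'+mx(k)$, and at their midpoint. That value must be its minimum $|x|$. By (2.4),

$$\beta|t+mx(k)|\le|x|\quad\text{and}\quad\beta|t'+mx(k)|\le|x|\qquad\text{for all }k,m.$$

This forces $x=0$ and then $t=t'=0$, a contradiction. Hence $z_i\to z$.

Next we show that $A$ is inverse strongly accretive. Use the notation of Lemma 2.4. The embedding in $\ell_2(E_0)$ shows that $J(x,t)$ is obtained by differentiating half of (3.1) term by term. The gradient of $\frac14\sum_\pm N(x,t\pm mx(k))^2$ is

$$\frac12\sum_\pm\Big[(\lambda_\pm x,0)+\tau\big(x,t\pm mx(k)\big)(\pm me_k,1)\Big],\qquad\lambda_\pm\ge0.$$

If both values of $\tau$ are replaced by $\tau(x,t)$, the terms $\pm me_k$ cancel. By (2.6), this replacement causes an error of norm at most $2K^2m(m+1)|x(k)|$. Since $\sum_mm(m+1)2^{-m}=8$, we obtain

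$$J(x,t)=\big(\lambda x,\ \mu\tau(x,t)\big)+f,\qquad\lambda,\mu\ge1,$$

where, by the Cauchy–Schwarz inequality and (2.11),

$$|f|\le16K^2\varepsilon\sum_kw_k|x(k)|\le\frac{\beta}{8}\sqrt d.$$

Now (2.12) and (3.2) give

$$\begin{aligned}\langle Az''-Az',J(z''-z')\rangle&\ge d+d'-\frac4\beta\sqrt{d+d'}\cdot\frac\beta8\sqrt d\\&\ge\frac{d+d'}2\ge\frac{\beta^2}{128}\|Az''-Az'\|^2.\end{aligned}$$

Thus (1.2) holds with $\alpha=\beta^2/128$. Since $A0=0$, we have $0\in S(C,A)$.

Finally, let $z_1=(20e_1,1)$. Because $\lambda_n\le1$, inclusion (2.10) reduces (1.3) to

$$z_{n+1}=z_n-r_nAz_n.$$

Each map $I-r_nA$ is nonexpansive by Lemma 2.1. With $s_n=\sum_{i<n}r_i$, it follows that

$$\|z_{n+1}-y(s_{n+1})\|\le\|z_n-y(s_n)\|+2\big|y(s_{n+1})-y(s_n)+r_nAy(s_n)\big|.$$

Lemma 2.5 therefore gives

$$\|z_n-y(s_n)\|\le2\eta=\beta/50\qquad(n\ge1). \tag{3.3}$$

Write $z_n=(x_n,t_n)$. By (3.2) and (3.3),

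$$(-1)^kt_n\ge49/50\qquad\text{whenever }s_n\in I_{k,1}.$$

Each $I_{k,1}$ contains some $s_n$, since $r_n\le1$ and $s_n\to\infty$. So $\{t_n\}$ diverges. As $(x,t)\mapsto t$ is a bounded linear functional, $\{z_n\}$ does not converge weakly.

For the means, write $I_{k,1}=[a,b)$. By Lemma 2.5(i), $a\le b/100$ and $b\ge100$. Let $n$ be the last index with $s_n<b$. Then $\sum_{i\le n}r_i\ge b$, while the indices with $s_i<a$ have total weight at most $a+1\le b/50$. Since $|t_i|\le1$,

$$(-1)^k\,\frac{\sum_{i\le n}r_it_i}{\sum_{i\le n}r_i}\ge\Big(\frac{49}{50}\Big)^2-\frac1{50}>\frac9{10}.$$

Hence the means do not converge weakly. □

**Corollary 3.2.** *For every $\delta>0$, the space $E$ in Theorem 3.1 can be chosen $(1+\delta)$-isomorphic to $\ell_2$ and with $K(E)\le1+\delta$.*

*Proof.* Take $Y$ from Lemma 2.2(ii) with $(1+c)^2\le1+\delta$. Every quotient of a subspace of $\ell_2(L^2(Y))$ is $(1+c)$-isomorphic to a Hilbert space. □

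We can now prove the converse of Theorem 1.1.

**Theorem 3.3.** *For a 2-uniformly smooth Banach space $X$, the following are equivalent:*

(i) *$X$ is uniformly convex;*

(ii) *every space in $\mathcal Q(X)$ has property* (W);

(iii) *every locally uniformly convex space in $\mathcal Q(X)$ that is isomorphic to $\ell_2$ has property* (W).

*Proof.* Under (i), every member of $\mathcal Q(X)$ is uniformly convex and 2-uniformly smooth, so Theorem 1.1 gives (ii). Clearly (ii) implies (iii).

If (i) fails, Lemma 2.2(i) gives a two-dimensional space $Y$ that is finitely representable in $X$ and not strictly convex. It is 2-uniformly smooth. The space $E$ of Theorem 3.1 then belongs to $\mathcal Q(X)$ and violates (iii). □

## 4. Applications

We first consider the other standard approximation processes. Following [1], a map $T:C\to C$ is *$k$-strictly pseudocontractive*, where $0\le k<1$, if $I-T$ is $\frac{1-k}2$-inverse strongly accretive. The next theorem shows that uniform convexity cannot be dropped from Theorem 1.3 or from [1, Theorem 4.2].

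**Theorem 4.1.** *Let $E$, $C$, $A$, $\alpha$, and $z_1$ be as constructed in Theorem 3.1. Put $\lambda=\alpha/K(E)^2$ and $T=I-\lambda A$. Then $T:C\to C$ is nonexpansive and $0$-strictly pseudocontractive, and $T0=0$. If $r_n\in[0,1]$ and $\sum r_n=\infty$, none of the following converges weakly:*

(i) *the Mann sequence (1.4);*

(ii) *the Cesàro means of $\{T^nz_1\}$;*

(iii) *the proximal sequence $z_{n+1}=(I+r_nA)^{-1}z_n$;*

(iv) *the solution of $z'(s)=-Az(s)$, $z(0)=z_1$, as $s\to\infty$.*

*Proof.* The properties of $T$ follow from (2.10), Lemma 2.1, and $\alpha/\lambda\ge1$. Parts (i) and (ii) are cases of Theorem 3.1 with $\lambda_n=\lambda$.

In (iii), $z_{n+1}$ is the unique fixed point of the contraction $z\mapsto(\lambda z_n+r_nTz)/(\lambda+r_n)$ of $C$. Accretivity gives

$$\|z_{n+1}-y(s_{n+1})\|\le\|z_n-y(s_{n+1})-r_nAy(s_{n+1})\|.$$

Using (2.13) with $s_n^*=s_{n+1}$, we obtain (3.3) again, and the second coordinate diverges as before.

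In (iv), the Euler approximations stay in $C$ and converge to the solution, because $AQ_C$ is Lipschitz on $E$. Apply (3.3) with constant step $s/M$ and let $M\to\infty$. This gives $\|z(s)-y(s)\|\le\beta/50$ for every $s$, so the second coordinate of $z(s)$ diverges. □

Next we show that a Mann sequence can converge weakly to a point that is not fixed. We need the behavior of the operator $B$ of (2.9) in $H$. Put $S=I-B$. By (2.11),

$$|Sx''-Sx'|^2\le|x''-x'|^2-\langle Bx''-Bx',x''-x'\rangle, \tag{4.1}$$

and $0$ is the only fixed point of $S$.

**Lemma 4.2.** *Let $r_n\in[0,1]$ with $\sum r_n=\infty$, and put $s_n=\sum_{i<n}r_i$. Let $x_1=20e_1$ and $x_{n+1}=x_n-r_nBx_n$. Then $|x_n-\hat y(s_n)|\le\eta$ for all $n$. Moreover, $Bx_n\to0$, $x_n\rightharpoonup0$, and $|x_n|$ decreases to a number $\rho\ge18$.*

*Proof.* The maps $I-r_nB$ are nonexpansive on $H$, so (2.13) gives the first assertion. By (2.11),

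$$|x_{n+1}|^2\le|x_n|^2-r_n|Bx_n|^2.$$

Thus $|x_n|$ decreases to some $\rho\ge19-\eta$, and $\sum r_n|Bx_n|^2<\infty$. Also,

$$|Bx_{n+1}|\le|x_{n+1}-Sx_n|+|Sx_n-Sx_{n+1}|\le|Bx_n|.$$

Hence $Bx_n\to0$. Finally, $w_kx_n(k)^2\le\langle Bx_n,x_n\rangle\to0$ for each $k$, so $x_n\rightharpoonup0$. □

**Theorem 4.3.** *On the space $E$ constructed in Theorem 3.1, there are a nonexpansive map $T:E\to E$, whose only fixed point is $0$, and a point $z_1$ with the following property. Whenever $r_n\in[0,1]$ and $\sum r_n=\infty$, the sequence (1.4) satisfies $z_n-Tz_n\to0$ and converges weakly to a nonzero point. In particular, the conclusion of Theorem 1.2 fails in $E$.*

*Proof.* Define $T(x,t)=(Sx,|Sx|)$. Its only fixed point is $0$.

Let $z'=(x',t')$ and $z''=(x'',t'')$ be points of $E$. Put $x=x''-x'$, $d=\langle Bx''-Bx',x\rangle$, and $(a,b)=Tz''-Tz'$. Then $|b|\le|a|$, so $N(a,b)=|a|$. By (4.1) and (2.11),

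$$|a|^2\le|x|^2-d,\qquad\sum_kw_ka(k)^2\le2\sum_kw_kx(k)^2+2|Bx''-Bx'|^2\le4d.$$

Put $c=2+\varepsilon\sum_{k\ge1}w_k$. Applying (2.1) for $N$ to each pair of terms in (3.1), and using $\sum_mm^22^{-m}=6$, we find

$$\begin{aligned}\|Tz''-Tz'\|^2&\le c|a|^2+6K^2\varepsilon\sum_kw_ka(k)^2\\&\le c|x|^2-(c-24K^2\varepsilon)d\le c|x|^2\le\|z''-z'\|^2.\end{aligned}$$

So $T$ is nonexpansive.

Start at $z_1=(20e_1,0)$. Then $z_n=(x_n,t_n)$, where $x_n$ is as in Lemma 4.2 and $t_{n+1}=(1-r_n)t_n+r_n|Sx_n|$. Since $|Sx_n|\to\rho$ and $\sum r_n=\infty$, we have $t_n\to\rho$. Therefore $z_n-Tz_n\to0$ and $z_n\rightharpoonup(0,\rho)\ne0$. □

For nonexpansive maps, failure of weak convergence already occurs in Lebesgue–Bochner spaces, with no quotient or renorming.

**Theorem 4.4.** *Let $X$ be any Banach space that is not strictly convex. There are a nonexpansive map $T$ of $L^2([0,1];X)$ into itself, with a unique fixed point, and an initial point for which (1.4) does not converge weakly for any $r_n\in[0,1]$ with $\sum r_n=\infty$.*

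*Proof.* Take $u,v$ as in (2.3). By the Hahn–Banach theorem, there is $u^*\in X^*$ with $\|u^*\|=u^*(u)=1$ and $u^*(v)=0$.

Choose an orthonormal sequence $\{f_k\}$ in $L^2[0,1]$ with $\|f_k\|_1=1/\sqrt2$ for even $k$ and $\|f_k\|_1\le1/4$ for odd $k$. For example, use normalized Rademacher functions on $[0,1/2]$ and normalized indicators of small disjoint subsets of $[1/2,1]$. Let $U:H\to L^2$ be the isometry with $Ue_k=f_k$, and take $\eta=1/100$. Define

$$\Gamma f=fu+|f|v,\qquad TF=\Gamma\big(USU^*(u^*\circ F)\big),$$

where $|f|$ is the pointwise absolute value. By (2.3), $\Gamma$ preserves distances, so $T$ is nonexpansive. We have $T0=0$. If $TF=F$, then $U^*(u^*\circ F)$ is a fixed point of $S$, and hence $F=0$.

The Mann sequence starting at $20f_1u$ has the form $(Ux_n)u+g_nv$, with $x_n$ as in Lemma 4.2. The numbers $t_n=\int g_n$ are the values on this sequence of one bounded linear functional. They satisfy

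$$t_{n+1}=(1-r_n)t_n+r_n\|USx_n\|_1,\qquad0\le t_n\le20.$$

Let $k$ be large and $s_n\in I_{k,0}$. By Lemmas 2.5(ii) and 4.2, $\|USx_n\|_1\ge13$ if $k$ is even, and $\|USx_n\|_1\le6$ if $k$ is odd. The sum of $r_n$ over these indices tends to infinity with $k$. Hence $\limsup t_n\ge13$ and $\liminf t_n\le6$. □

**Corollary 4.5.** *A uniformly smooth Banach space $X$ is uniformly convex if and only if the following holds in every Banach space $Z$ finitely representable in $\ell_2(X)$: for each nonexpansive map $T:Z\to Z$ with a fixed point, every sequence (1.4) with $r_n=1/2$ converges weakly.*

*Proof.* If $X$ is uniformly convex, each such $Z$ is uniformly convex and uniformly smooth, so Theorem 1.3 applies. Otherwise, take $Y$ from Lemma 2.2(i) and apply Theorem 4.4 to $Z=L^2([0,1];Y)$. □

We close with a part of the theory that does survive for zeros of inverse strongly accretive operators. The proof follows Bruck's convex approximation method [6], with (1.2) in place of uniform convexity.

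**Proposition 4.6.** *Let $E$ be 2-uniformly smooth, let $C\subset E$ be closed and convex, and let $A:C\to E$ be $\alpha$-inverse strongly accretive. If $z_n\in C$, $z_n\rightharpoonup z$, and $Az_n\to0$, then $Az=0$.*

*Proof.* Let $R$ be the diameter of $\{z_n\}$. Suppose that $a,b$ lie in its convex hull and $\|Aa\|,\|Ab\|\le\delta$. For their midpoint $m$, we have $J(a-m)=J(m-b)$. So (1.2) gives

$$\alpha\|Aa-Am\|^2\le\langle Aa-Ab,J(a-m)\rangle\le R\delta.$$

Thus $\|Am\|\le\phi(\delta)$, where $\phi(\delta)=\delta+\sqrt{R\delta/\alpha}$.

Take a tail of $\{z_n\}$ on which $\|Az_n\|\le\delta$. At every average of $2^j$ points of this tail, the norm of $A$ is at most the $j$th iterate $\phi^j(\delta)$. Any convex combination of points of the tail is within $\sqrt2K(E)R\,2^{-j/2}$ of such an average. To see this, sample $2^j$ points independently with the given weights and apply (2.2) successively to the centered partial sums; the linear terms have mean zero.

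By Mazur's theorem, $z$ lies in the closed convex hull of the tail. Since $A$ is $1/\alpha$-Lipschitz,

$$\|Az\|\le\phi^j(\delta)+\sqrt2K(E)R\,2^{-j/2}/\alpha.$$

Let $\delta\to0$ and then $j\to\infty$. □

*Remark 4.7.* Let $E$ be 2-uniformly smooth and let $A:E\to E$ be $\alpha$-inverse strongly accretive with a zero. Suppose that $z_{n+1}=z_n-r_nAz_n$, with $r_n$ in a compact subinterval of $(0,\alpha/K(E)^2)$. By (1.2) and (2.2), $\{z_n\}$ is bounded and $Az_n\to0$. Since $E$ is reflexive, Proposition 4.6 gives weak convergence if the zero is unique. We do not know whether weak convergence always holds in this unconstrained case, that is, whether uniform convexity can be dropped from [1, Theorem 4.1].
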